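# Carleman Lifting of Time-Varying Systems by Constant Matrices: Optimal Worst-Case Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a time-varying nonlinear system in $d$ states can be reproduced by a constant matrix acting on the monomials of degree at most $N$. Abudia, Rosenfeld, and Kamalapurkar use this model for identification with a prescribed error. The systems are assumed to have geometrically decaying Maclaurin coefficients and bounded trajectories, $d$ is fixed, and all rates are worst-case. On any finite horizon the optimal error is of order $N^{-d}$, so no method can guarantee geometric convergence. An explicit algorithm attains this rate from $O(\log^d N)$ exact trajectories with chosen initial conditions. For coefficients of bounded variation the optimal error is of order $N^{-3d/2}$. For uniformly exponentially stable systems with coefficients analytic in a strip, the smallest dimension of a linear time-invariant model with error $\Delta$ for all time is of order $\log^2(1/\Delta)$. It is of order $\log^{2-1/(d+1)}(1/\Delta)$ if the coefficients are also periodic. For these two classes, geometric convergence in $N$ can be guaranteed if and only if $d\ge2$. All lower bounds hold for arbitrary lifting maps.

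## I. Introduction

Carleman linearization [2] replaces a nonlinear system by a linear system in the monomials of the state. For systems with geometrically decaying Maclaurin coefficients, its truncation error decays geometrically in the order $N$ on a short horizon [3], and for all time under stability conditions [4]. Abudia, Rosenfeld, and Kamalapurkar [1] build an identification method on the first result. They fit a constant matrix $\hat A$ to lifted trajectories, search for an order that meets a prescribed error $\Delta$, and report failure if none is found.

The problem in [1] is posed for $\dot x=f(t,x)$, with no bound on how fast $f$ varies in time. The analysis there moves the Carleman matrix outside a time integral, so it applies only to autonomous systems. For the scalar system in Section VII, the error of the least-squares model does not decrease with $N$ at all. This leaves open what any method could guarantee for the systems and models of [1].

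Other treatments of time dependence let the lifted matrix vary in time [3]–[6]. Structural limitations of time-invariant Koopman models of control systems are studied in [7]. For periodic dynamics, the Koopman expansion about a limit cycle [8] does give constant matrices. With $d$ contracting directions, direct truncation of that expansion keeps on the order of $\log^{d+1}(1/\Delta)$ terms.

In this paper, the worst-case cost of error $\Delta$ is determined for four classes of systems. All four satisfy the coefficient and trajectory bounds of Assumption 1. In the table, $L=\log(1/\Delta)$, and entries without $O(\cdot)$ are sharp up to factors that depend on $d$ and the constants of the class.

| Time dependence | Horizon | Model dimension, any lifting | Carleman order $N$ |
|---|---|---|---|
| Bounded | finite | $\Delta^{-1}$ | $\Delta^{-1/d}$ |
| Bounded variation | finite | $\Delta^{-2/3}$ | $\Delta^{-2/(3d)}$ |
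| Analytic in a strip, stable | infinite | $L^2$ | $L^2$ if $d=1$, $O(L)$ if $d\ge2$ |
| Analytic in a strip, stable, periodic | infinite | $L^{2-1/(d+1)}$ | $L^{3/2}$ if $d=1$, $O(L)$ if $d\ge2$ |

The same ideas apply to autonomous analytic planar systems with a hyperbolic attracting limit cycle. On compact subsets of the basin, dimension $O(L^{3/2})$ always suffices, and it is needed for some systems.

Several of the tools are classical. Hankel singular values are a standard obstruction to approximation by exponential sums [9], [10], and algebraic rates for delay systems are derived from them in [9]. The gain from choosing trigonometric frequencies freely goes back to Ismagilov and Maiorov, and is used in the form proved in [11]. The contour shift in Section V is a standard device of Floquet theory [12].

Section II states the problem, and Section III constructs constant matrices on the monomial lifting. Sections IV and V treat finite and infinite horizons. Section VI gives the identification algorithm, Section VII gives examples, and Sections VIII and IX discuss the results and open questions.

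## II. Problem Statement

Consider the system

$$\dot x=f(t,x)=\sum_{|\alpha|\ge1}f_\alpha(t)x^\alpha,\qquad x\in\mathbb R^d,\tag{1}$$

with measurable real coefficients, and let $\phi(t,x)$ be the solution with $\phi(0,x)=x$. Initial conditions lie in $X=[-r,r]^d$. The horizon is $I=[0,\tau]$, or $I=[0,\infty)$ when $\tau=\infty$. The norm $\|\cdot\|$ is the maximum norm.

**Assumption 1.** For constants $C>0$ and $0<r\le M<R$, the bound $\|\phi\|\le M$ holds on $I\times X$, and

$$\sum_{|\alpha|=k}\|f_\alpha(t)\|\le CR^{-k},\qquad k\ge1,\ t\ge0.\tag{2}$$

Condition (2) is the decay condition of [1]. The further restrictions $M<R/e$ and $\tau\le\tau^*$ made there are allowed but not needed.

**Assumption 2.** The horizon is finite, and $\sum_{|\alpha|=k}\operatorname{Var}_I f_\alpha\le CR^{-k}$ for all $k\ge1$.

**Assumption 3.** The horizon is infinite. The coefficients are holomorphic and satisfy (2) in the strip $|\operatorname{Im}t|<\sigma$. For constants $Q\ge1$ and $0<\kappa\le C/(8dR)$,

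$$\|\phi(t,x)\|\le Qe^{-\kappa(t-s)}\|\phi(s,x)\|,\qquad t\ge s\ge0,\ x\in X.$$

The upper bound on $\kappa$ can always be arranged by decreasing $\kappa$.

**Assumption 4.** The coefficients are periodic, with time scaled so that the period is $1$.

A *linear model of dimension $n$* is a map $\hat x(t,x)=He^{tF}b(x)$, where $F\in\mathbb R^{n\times n}$, $H\in\mathbb R^{d\times n}$, and $b:X\to\mathbb R^n$ is arbitrary. Its error is $\sup_{I\times X}\|\phi-\hat x\|$. Let $e_n(f)$ be the infimum of this error.

Let $l(x)$ list the $\mathbb M=\binom{N+d}{d}-1$ monomials of degrees $1,\dots,N$, starting with $x$, and let $E=[I_d\ \ 0]$. A *Carleman model of order $N$* is a map $\hat x=Ee^{t\hat A}l(x)$, as in [1]. Let $\mathcal E_N(f)$ be the infimum of its error over all real matrices $\hat A$. Then

$$\mathcal E_N(f)\ge e_{\mathbb M}(f).$$

The objective is to find the worst-case size of $e_n$ and $\mathcal E_N$. Lower bounds on them apply to every identification method, even one that knows $f$.

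Throughout, $K$ and $c$ are positive constants that depend only on $d$, the horizon, and the constants in the assumptions. They may change from line to line. Since $e_n$ and $\mathcal E_N$ are at most $K$, upper bounds need only be proved for large $n$ and $N$.

## III. Time-Invariant Carleman Lifting

An *exponential sum of order at most $n$* is a function $h^Te^{tF}b$ with $F\in\mathbb R^{n\times n}$ and $h,b\in\mathbb R^n$. Orders add under addition. They do not increase under linear combinations of shifts or under multiplication by $e^{at}$ with $a$ real.

An *exponential space* is a finite-dimensional real space of smooth functions that is closed under differentiation. It is *decaying* if its elements tend to zero as $t\to\infty$. Complex spaces are converted to real ones by taking real and imaginary parts, which at most doubles the dimension.

**Lemma 1.** *Let Assumption 1 hold. There is a constant $\rho\in(0,1)$ with the following properties, where*

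$$X_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<\rho\},\qquad \Sigma=\{t\in\mathbb C:\operatorname{dist}(t,[0,\infty))<\rho\}.$$

*(a) If $\tau<\infty$, then $\phi(t,\cdot)$ is holomorphic on $X_\rho$, and $\phi$ and $\partial_t\phi$ are bounded by $K$. Under Assumption 2, $\partial_t\phi(\cdot,z)$ has variation at most $K$.*

*(b) Under Assumption 3, $\phi$ is holomorphic on $\Sigma\times X_\rho$, and $\|\phi(t,z)\|\le Ke^{-\kappa\operatorname{Re}t}$.*

*Proof.* Let $M'=(M+R)/2$. By (2), $f$ and its first two derivatives in the state are bounded by $K$ for $\|z\|\le(M'+R)/2$. For $z$ within $\rho$ of $x\in X$, put $\delta(t)=\phi(t,z)-\phi(t,x)$.

In case (a), Grönwall's inequality gives $\|\delta\|\le\rho e^{K\tau}\le M'-M$ for small $\rho$. The claims then follow from $\partial_t\phi=f(t,\phi)$.

In case (b), letting $x\to0$ in Assumption 3 bounds the transition matrix of $D_xf(t,0)$ by $Qe^{-\kappa(t-s)}$. As long as $\|\delta\|\le(M'-M)e^{-\kappa t}$,

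$$\|\dot\delta-D_xf(t,0)\delta\|\le Ke^{-\kappa t}\|\delta\|.$$

Variation of constants and Grönwall's inequality give $\|\delta\|\le K\rho e^{-\kappa t}$, so for small $\rho$ the assumed bound persists for all time. Finally, $\|f(t,z)\|\le K\|z\|$ in the strip. Each solution therefore continues from every $t_0\ge0$ to a complex disc of fixed radius, on which its norm grows by at most a fixed factor. ∎

Let $T_\alpha$ be the tensor Chebyshev polynomials, and put $\psi_\alpha(x)=T_\alpha(x/r)-T_\alpha(0)$. Since $\phi(t,0)=0$,

$$\phi(t,x)=\sum_{|\alpha|\ge1}\phi_\alpha(t)\psi_\alpha(x),\qquad|\psi_\alpha|\le2\text{ on }X.\tag{3}$$

The contour formula for Chebyshev coefficients [14] gives a constant $\theta\in(0,1)$ such that $\theta^{-|\alpha|}\phi_\alpha$ is an integral of $\phi(\cdot,z)$ against a complex measure on $X_\rho$ of mass at most $2^d$. Hence the functions $\theta^{-|\alpha|}\phi_\alpha$ inherit the bounds of Lemma 1. In particular, truncating (3) at degree $N$ causes an error of at most $Ke^{-cN}$.

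The next lemma uses the higher monomials to carry the time dependence.

**Lemma 2.** *Let $\mathcal V$ be an exponential space of dimension $k$, decaying if $\tau=\infty$. Let $G(t,x)$ be a polynomial in $x$ of degree at most $N$, without constant term and with coefficients in $\mathcal V^d$. Suppose that $\|G-\phi\|\le\epsilon$ on $I\times X$, where $\epsilon>0$. Then $e_{dk}(f)\le\epsilon$. If $d(k+1)\le\mathbb M$, a Carleman model of order $N$ with error at most $3\epsilon$ can be computed from $G$.*

*Proof.* A row $v(t)$ of basis functions of $\mathcal V$ satisfies $v(t)=v(0)e^{tF_0}$ for some matrix $F_0$. Using one copy of $F_0$ for each component shows that $G$ is a linear model of dimension $dk$.

For the second claim, add $e^{-t}$ to $\mathcal V$ and replace $G$ by $G+e^{-t}(x-G(0,x))$. The error is now at most $2\epsilon$, and $G(0,x)=x$. Choose the basis so that $v(0)=(1,0,\dots,0)$. Take $d$ copies of $F_0$, pad them with $-I$ to size $\mathbb M$, and reorder the coordinates. This gives square matrices $F$ and $B$ with

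$$G(t,x)=Ee^{tF}B\,l(x),\qquad B=\begin{bmatrix}I_d&0\\B_1&B_2\end{bmatrix},$$

where the first block row is forced by $G(0,x)=x$.

Obtain $S$ from $B$ by replacing $B_2$ with a nearby invertible matrix. Then $S$ is invertible and $ES^{-1}=E$. The matrix

$$\hat A=S^{-1}FS\tag{4}$$

satisfies $Ee^{t\hat A}l(x)=Ee^{tF}S\,l(x)$. Since $e^{tF}$ is bounded on $I$, this is within $\epsilon$ of $G$ when $S$ is close enough to $B$. ∎

Apply Lemma 2 to truncations of (3), with distances measured in the supremum norm on $I$. If $\sum_\alpha\operatorname{dist}(\phi_\alpha,\mathcal V^d)\le\epsilon$, then

$$e_{dk}(f)\le2\epsilon,\qquad\text{and}\qquad\mathcal E_N(f)\le K(\epsilon+e^{-cN})\ \text{ if }d(k+1)\le\mathbb M.\tag{5}$$

All lower bounds use the following standard fact.

**Lemma 3.** *Let $\mu_1\ge\dots\ge\mu_m$ be the singular values of the matrix $[g(s_i+t_j)]_{i,j=1}^m$. If an exponential sum of order at most $n$ is within $\epsilon$ of $g$ at all points $s_i+t_j$, then $m^2\epsilon^2\ge\sum_{j>n}\mu_j^2$.*

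*Proof.* The matrix $[h^Te^{s_iF}e^{t_jF}b]$ has rank at most $n$. The claim is the Eckart–Young theorem in the Frobenius norm. ∎

## IV. Error Analysis on a Prescribed Horizon

In this section, $a=C/(2dR)$, and $\mathbf e_1$ denotes the first coordinate vector.

**Theorem 1.** *Let $\tau<\infty$. Over the systems that satisfy Assumption 1,*

$$\frac cn\le\sup_fe_n(f)\le\frac Kn,\qquad cN^{-d}\le\sup_f\mathcal E_N(f)\le KN^{-d}.$$

*Proof.* For the upper bounds, let $\mathcal I_k$ denote tensor polynomial interpolation on the grid

$$X_k=\{r\cos(j\pi/2k):0\le j\le2k\}^d,$$

which contains the origin. This operator fixes $\psi_\alpha$ for $|\alpha|\le2k$. By aliasing, it maps every Chebyshev polynomial to another one [14]. Thus (3) gives $\|\mathcal I_k\phi-\phi\|\le Ke^{-ck}$.

Let $\mathcal J_q$ extend a function on $[0,\tau]$ evenly with period $2\tau$ and convolve it with the Jackson kernel of degree at most $q$. This kernel is nonnegative, has unit mass, and has first absolute moment at most $K/q$ [13]. Since $\phi$ is Lipschitz in time,

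$$G=\mathcal J_q\mathcal I_k\phi\qquad\text{satisfies}\qquad\|G-\phi\|\le K(q^{-1}+e^{-ck}).\tag{6}$$

The polynomial $G$ has degree at most $2kd$ and no constant term. Its coefficients lie in an exponential space of dimension $2q+1$. Take $k$ proportional to $\log q$, and take $q$ as large as Lemma 2 allows. This gives both upper bounds, because $2kd\le N$ for large $N$ and $\mathbb M$ is of order $N^d$.

For the lower bounds, choose a prime $m$ with $2n+4\le m\le4n+8$. Let $\chi$ be the Legendre symbol modulo $m$, and put $h=\tau/(2m)$ and $\eta=\min\{ah/8,1/2\}$. Let $g$ be piecewise linear with $g(jh)=\eta\chi(j)$, so that $|g|\le1/2$ and $|\dot g|\le a/4$. The system

$$\dot x=-ax+\frac{\dot g(t)}{1+g(t)}\,x_1\mathbf e_1$$

satisfies (2). Each coordinate decays at rate at least $a/2$, so Assumption 1 holds. One solution has $x_1(t)=re^{-at}(1+g(t))$.

A model of dimension $n$ with error $\Delta$ therefore gives an exponential sum of order at most $n+1$ within $e^{a\tau}\Delta/r$ of $g$. The Paley matrix $P=[\chi(i+j)]_{0\le i,j<m}$ satisfies $PP^T=mI-\mathbf 1\mathbf 1^T$, so it has $m-1$ singular values equal to $\sqrt m$. By Lemma 3,

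$$m^2(e^{a\tau}\Delta/r)^2\ge\eta^2m(m-n-2)\ge\eta^2m^2/2.$$

Hence $\Delta\ge c/n$. Taking $n=\mathbb M$ bounds $\mathcal E_N$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, $e_n(f)\le Kn^{-3/2}$ and $\mathcal E_N(f)\le KN^{-3d/2}$. The single system*

$$\dot x=-ax\quad(t<\tau/2),\qquad\dot x=-2ax\quad(t\ge\tau/2)\tag{7}$$

*satisfies both assumptions, and has $e_n\ge cn^{-3/2}$ and $\mathcal E_N\ge cN^{-3d/2}$ for all $n,N\ge1$.*

*Proof.* The upper bounds use the following case of a theorem of DeVore and Temlyakov [11]. A periodic function whose $j$th Fourier coefficient has modulus at most $(1+|j|)^{-2}$ is within $K(1+m)^{-3/2}$, uniformly, of a trigonometric polynomial with at most $m$ terms.

By Lemma 1(a), the even periodic extension of each component of $\phi_\alpha$ has Fourier coefficients bounded by $K\theta^{|\alpha|}(1+|j|)^{-2}$. Approximate it with $\lfloor m\theta^{|\alpha|/3}\rfloor$ terms. The error is at most $K\theta^{|\alpha|/2}m^{-3/2}$. Summing over $\alpha$ gives total error at most $Km^{-3/2}$ in a space of dimension at most $Km$, and (5) applies.

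For the lower bounds, let $u$ be the first component of a solution of (7) with $u(0)=r$. Put $m=2n$, $h=\tau/(2m)$, and

$$g(t)=u(t+2h)-(e^{-ah}+e^{-2ah})u(t+h)+e^{-3ah}u(t).$$

For $0\le j\le2m-2$, the value $g(jh)$ is zero unless $j=m-1$. That value is $u(\tau/2)(e^{-2ah}-e^{-ah})$, which has modulus at least $ch$. The matrix $[g((i+j)h)]_{0\le i,j<m}$ is thus antidiagonal, with all singular values at least $ch$.

The same difference operator, applied to a model of dimension $n$ with error $\Delta$, gives an exponential sum of order at most $n$ within $4\Delta$ of $g$. By Lemma 3, $16m^2\Delta^2\ge nc^2h^2$, so $\Delta\ge cn^{-3/2}$. ∎

*Remark 1.* In [1], $f$ is real analytic in $t$, with no bound on the width of analyticity. Convolving the coefficients of the two examples above with a narrow Gaussian preserves the assumptions they satisfy and changes the flow arbitrarily little. Both worst-case lower bounds therefore hold among real analytic, exponentially stable systems.

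## V. Error Analysis on the Infinite Horizon

**Lemma 4.** *For $\beta>0$ and an integer $L\ge1$, there is a decaying exponential space of dimension at most $KL(1+L/\beta)$ with the following property. Every function $u$ that is holomorphic on $\Sigma$ with $|u(t)|\le e^{-\beta\operatorname{Re}t}$ is within $4e^{-L}$ of its complex span on $[0,\infty)$.*

*Proof.* Put $v=e^{\beta t}u$ and $J=1+L/\beta$. Let $\chi$ be the Ehrenpreis cutoff obtained by convolving the indicator of $[-\rho/4,J+\rho/4]$ with $L$ copies of the uniform density on $[-\rho/4L,\rho/4L]$. It equals $1$ on $[0,J]$, is supported in $[-\rho/2,J+\rho/2]$, and satisfies $|\chi^{(j)}|\le(4L/\rho)^j$ for $j\le L$. On this support, Cauchy's estimate gives $|v^{(j)}|\le(2L/\rho)^j$ for $j\le L$. Thus $|(\chi v)^{(L)}|\le(6L/\rho)^L$.

Extend $\chi v$ with period $J+\rho$. By Favard's inequality [13], a periodic function $w$ is within $\frac\pi2\omega^{-L}\|w^{(L)}\|_\infty$ of a trigonometric polynomial with angular frequencies below $\omega$. Taking $\omega=6eL/\rho$ gives a polynomial $P$ with $|P-\chi v|\le2e^{-L}$, and hence $|P|\le3$.

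Then $e^{-\beta t}P$ is within $2e^{-L}$ of $u$ on $[0,J]$, and within $4e^{-\beta J}\le4e^{-L}$ afterwards. There are at most $KLJ$ frequencies, and they do not depend on $u$. ∎

In the next two theorems, $\gamma=1/2$ for the class defined by Assumptions 1 and 3, and $\gamma=(d+1)/(2d+1)$ for the class defined by Assumptions 1, 3, and 4.

**Theorem 3.** *Every system in either class satisfies*

$$e_n(f)\le K\exp(-cn^\gamma),\qquad\mathcal E_N(f)\le K\exp(-c\mathbb M^\gamma)+Ke^{-cN}.$$

*Proof.* Let $u$ be any component of any $\theta^{-|\alpha|}\phi_\alpha$, so that $|u|\le Ke^{-\kappa\operatorname{Re}t}$ on $\Sigma$. By (5), it suffices to approximate all such $u$ from one decaying exponential space. For the first class, Lemma 4 with $\beta=\kappa$ gives error $Ke^{-L}$ in dimension $KL^2$, as required.

For the periodic class, fix a large integer $D$ and put $\beta=\kappa D/2\ge2$. The function $u$ will be split into $O(D^d)$ Floquet modes and a remainder that decays at rate $\beta$. Let $\Sigma_0=\{t\in\Sigma:\operatorname{Re}t\le1\}$.

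*Step 1: an approximate recurrence.* Let $\Phi=\phi(1,\cdot)$. Composition with $\Phi$ acts on germs that vanish at the origin, modulo terms of degree above $D$. Let $p(\zeta)=\sum_{i=0}^kp_i\zeta^i$ be the characteristic polynomial of this map. It is monic, of degree $k\le KD^d$. Its roots are products of eigenvalues of the Jacobian of $\Phi$ at the origin, so they have modulus at most $e^{-\kappa}$. In particular, $\sum|p_i|\le2^k$.

Put $Y(t,z)=\sum_ip_i\phi(t+i,z)$. Near $z=0$, periodicity gives $\phi(t+i,z)=\phi(t,\Phi^i(z))$. By the Cayley–Hamilton theorem, $Y(t,\cdot)$ has no terms of degree at most $D$. Since $\|Y\|\le K2^k$ on $\Sigma\times X_\rho$, the Schwarz lemma gives

$$\|Y(t,z)\|\le K2^k(\|z\|/\rho)^D,\qquad\|z\|<\rho.$$

For $z\in X_\rho$, one has $\|\phi(j,z)\|\le Ke^{-\kappa j}$, and $Y(t+j,z)=Y(t,\phi(j,z))$ once this bound is below $\rho$. Hence $\|Y(t+j,z)\|\le K2^k(Ke^{-\kappa j}/\rho)^D$. For smaller $j\geq0$, the same inequality follows from $\|Y\|\le K2^k$. Taking $t\in\Sigma_0$ and integrating in $z$ shows that

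$$w(t):=\sum_ip_iu(t+i)\qquad\text{satisfies}\qquad|w(t)|\le e^{KD^d}e^{-2\beta\operatorname{Re}t}\ \text{ on }\Sigma.\tag{8}$$

*Step 2: continuation of the Floquet transform.* For $\operatorname{Re}s>-\kappa$, define

$$Z(t,s)=\sum_{j\ge0}u(t+j)e^{-s(t+j)}.$$

Then $e^{st}Z(t,s)$ is $2\pi\mathrm i$-periodic in $s$, and

$$Z(t,s)-Z(t+1,s)=u(t)e^{-st}.\tag{9}$$

Rearranging the sum gives

$$p(e^s)Z(t,s)=\sum_{j\ge0}w(t+j)e^{-s(t+j)}+\sum_{0\le j<i\le k}p_iu(t+j)e^{-s(t+j-i)}.\tag{10}$$

By (8), this continues $Z$ meromorphically to $\operatorname{Re}s>-2\beta$. The periodicity and (9) persist under the continuation.

By the pigeonhole principle, there are $b\in[\beta,\beta+1]$ and $\omega_0\in[0,2\pi]$ with two properties. The radius $e^{-b}$ differs by at least $ce^{-\beta}/k$ from the modulus of every root of $p$. The angle $\omega_0$ differs by at least $\pi/k$, modulo $2\pi$, from the argument of every root. Let $\mathcal R$ be the rectangle

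$$-b\le\operatorname{Re}s\le0,\qquad\omega_0-2\pi\le\operatorname{Im}s\le\omega_0.$$

On $\partial\mathcal R$, the point $e^s$ is at distance at least $ce^{-\beta}/k$ from each root, so $|p(e^s)|\ge(ce^{-\beta}/k)^k$. With (8) and (10), this gives

$$|Z(t,s)|\le e^{KD^{d+1}},\qquad t\in\Sigma_0,\ s\in\partial\mathcal R.\tag{11}$$

*Step 3: the splitting.* With the left side of $\mathcal R$ oriented upward in the second integral, put

$$U(t,t')=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}e^{st}Z(t',s)\,ds,\qquad u_1(t)=\frac1{2\pi\mathrm i}\int_{\text{left side}}e^{st}Z(t,s)\,ds.$$

When $t'=t$, the horizontal sides cancel, and termwise integration over the right side gives $u(t)$. Therefore

$$u(t)=U(t,t)+u_1(t).$$

For an integer $j\ge1$, the integral of $e^{sj}$ over the left side is zero. Repeated use of (9) thus gives

$$u_1(t+j)=\frac1{2\pi\mathrm i}\int_{\text{left side}}e^{s(t+j)}Z(t,s)\,ds.$$

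By (11), $|u_1(t)|\le e^{KD^{d+1}}e^{-\beta\operatorname{Re}t}$ on $\Sigma$. Lemma 4 approximates $u_1$ within $e^{KD^{d+1}-L}$ in dimension $KL(1+L/D)$.

By the residue theorem, $U(\cdot,t')$ lies in a decaying complex exponential space of dimension at most $k$, determined by the zeros of $p(e^s)$ in $\mathcal R$. Since the right side of (9) is entire in $s$, the function $U$ is $1$-periodic in $t'$. By (11), for $t\ge0$ it is holomorphic and bounded by $e^{KD^{d+1}}$ in the strip $|\operatorname{Im}t'|<\rho$. Keep the Fourier modes $e^{2\pi\mathrm ijt'}$ with $|j|\le L/\rho$, and then set $t'=t$. This approximates $U(t,t)$ within $e^{KD^{d+1}-L}$ from a decaying space of dimension $KkL$.

Neither space depends on $u$. Taking $L$ to be a large constant multiple of $D^{d+1}$ gives error $e^{-D^{d+1}}$ in dimension $KD^{2d+1}$. ∎

**Theorem 4.** *Each of the two classes contains a single system with $e_n(f)\ge\exp(-Kn^\gamma)$ for all $n\ge1$.*

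*Proof.* *Step 1: a family of admissible systems.* Let $\kappa_i=2\kappa\,2^{(i-1)/d}$ and $\Lambda=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. Let $\Psi(t,y)$ be holomorphic on

$$\Omega=\{|\operatorname{Im}t|<2\sigma,\ \|y\|<4R\},$$

real for real arguments, with $\Psi(t,0)=0$ and $|\Psi|\le\epsilon_0$. Transform $\dot y=-\Lambda y$ by

$$x=y+\Psi(t,y)\mathbf e_1.$$

For small $\epsilon_0$, Cauchy's estimates and the contraction principle invert this map for $\|x\|\le2R$ and $|\operatorname{Im}t|<\sigma$. The new vector field is $-\Lambda x+\tilde f(t,x)$, where $\tilde f$ is holomorphic, $\tilde f(t,0)=0$, and $\|\tilde f\|\le K\epsilon_0$.

Consequently, $\|\tilde f_\alpha\|\le K\epsilon_0(2R)^{-|\alpha|}$ and $\|\tilde f(t,x)\|\le K\epsilon_0\|x\|$. Also $\sum\kappa_i\le C/(2R)$ and $\kappa_i\ge2\kappa$. For a small enough constant $\epsilon_0\le r/2$, condition (2) therefore holds in the strip, and $\|x(t)\|$ decreases at rate at least $\kappa$. Assumptions 1 and 3 follow, as does Assumption 4 if $\Psi$ is $1$-periodic.

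Fix $y(0)=(r/2,\dots,r/2)$. The corresponding solution starts in $X$ and has first component $y_1(t)+\Psi(t,y(t))$.

*Step 2: a perturbation for each scale.* Let $(\nu,\nu')=(1,2)$ for the first class and $(\nu,\nu')=(d+1,2d+1)$ for the second, so that $\gamma=\nu/\nu'$. Let $\operatorname{dist}_n$ denote the uniform distance on $[0,\infty)$ to exponential sums of order at most $n$. For each integer $D\ge2$, a function $\Psi_D$ is constructed that is holomorphic, real, zero at $y=0$, and periodic for the second class. With $g_D(t)=\Psi_D(t,y(t))$ and a constant $K_1$, it will satisfy

$$|\Psi_D|\le1\text{ on }\Omega,\qquad\operatorname{dist}_n(g_D)\ge e^{-K_1D^\nu}\quad\text{for }n<D^{\nu'}.\tag{12}$$

It suffices to obtain $|\Psi_D|\le e^{KD^\nu}$ and then rescale.

For the first class, take

$$\Psi_D=y_1\,\frac{\sin\pi D(t-D)}{\pi D(t-D)},$$

which is bounded by $e^{KD}$ on $\Omega$. The matrix $[g_D((i+j)/D)]_{0\le i,j\le D^2}$ is antidiagonal, with entries $\frac r2e^{-\kappa_1D}$. Lemma 3 gives (12).

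For the periodic class, let $W=D^{d+1}$ and $J=D^d$, and take

$$\Psi_D=\left(\frac{\sin\pi Wt}{W\sin\pi t}\right)^2\sum_{\alpha\in\{1,\dots,D\}^d}(2y/r)^\alpha.$$

The first factor is a trigonometric polynomial of degree below $W$, with nonnegative coefficients that sum to one. Hence $|\Psi_D|\le e^{KD^{d+1}}$ on $\Omega$. This factor equals $1$ at the integers and $0$ at all other multiples of $1/W$.

In Lemma 3, use the row points $i+q/W$ and the column points $j+1-q'/W$, with $0\le i,j<J$ and $0\le q,q'<W$. The resulting matrix has size $D^{2d+1}$ and equals

$$\big(V\operatorname{diag}(\zeta_\alpha)V^T\big)\otimes I_W,\qquad\zeta_\alpha=e^{-\sum_i\alpha_i\kappa_i},\quad V_{i\alpha}=\zeta_\alpha^{\,i}.$$

For $\alpha\ne\alpha'$, the number $\sum_i(\alpha_i-\alpha_i')2^{(i-1)/d}$ is a nonzero algebraic integer whose conjugates are $O(D)$. Its modulus is therefore at least $cD^{1-d}$. It follows that the nodes $\zeta_\alpha$ lie in $[e^{-KD},1]$ and are separated by at least $e^{-KD}$.

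The entries of $V^{-1}$ are coefficients of Lagrange polynomials, so they are at most $(2e^{KD})^J$ in modulus. The smallest singular value of the displayed matrix is thus at least $e^{-KD^{d+1}}$, and Lemma 3 gives (12).

*Step 3: one system for all scales.* For a large integer $D_1$, put

$$D_j=D_1^{\,j},\qquad\epsilon_j=e^{-D_j^\nu},\qquad n_j=\lfloor(D_j^{\nu'}-1)/2\rfloor,\qquad j\ge1.$$

For any functions $u$ and $g$,

$$\operatorname{dist}_n(u)+\operatorname{dist}_n(u+g)\ge\operatorname{dist}_{2n}(g).$$

By (12), numbers $\xi_j\in\{0,1\}$ can therefore be chosen successively so that

$$\operatorname{dist}_{n_j}\Big(y_1+\sum_{i\le j}\xi_i\epsilon_ig_{D_i}\Big)\ge\tfrac12e^{-(K_1+1)D_j^\nu}.$$

If $D_1$ is large enough, then $\sum_{i\ge1}\epsilon_i\le\epsilon_0$, and $\sum_{i>j}\epsilon_i\le\frac14e^{-(K_1+1)D_j^\nu}$ for every $j$. The system defined by $\Psi=\sum_j\xi_j\epsilon_j\Psi_{D_j}$ is admissible by Step 1, and has $e_{n_j}\ge\frac14e^{-(K_1+1)D_j^\nu}$. Since $e_n$ is nonincreasing and $n_{j+1}/n_j$ is bounded, the claim follows for all $n$. ∎

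If $d\ge2$, then $\mathbb M^\gamma\ge cN$, and Theorem 3 gives geometric convergence in $N$ for all time. If $d=1$, then $\mathbb M=N$, and the optimal worst-case errors are $\exp(-\Theta(N^{1/2}))$ and $\exp(-\Theta(N^{2/3}))$ for the two classes.

## VI. Order Selection Algorithm

The function $G$ in (6) depends only on the trajectories that start on the grid $X_k$. This gives the following method under Assumption 1 with $\tau<\infty$.

**Algorithm 1.** The inputs are $\Delta\in(0,1/2)$, the horizon $\tau$, and the constants of Assumption 1.

1. Choose $q=O(1/\Delta)$ and $k=O(\log(1/\Delta))$ so that the bound in (6) is at most $\Delta/3$.
2. Choose the least $N$ with $N\ge2kd$ and $\mathbb M\ge d(2q+2)$.
3. Record the $(2k+1)^d$ trajectories that start on $X_k$, and form $G=\mathcal J_q\mathcal I_k\phi$.
4. Return the matrix $\hat A$ in (4).

By Lemma 2, the error is at most $\Delta$ for every initial condition in $X$. No rank condition on the data is needed, the horizon is arbitrary, and the algorithm never reports failure. Its order $N=O(\Delta^{-1/d})$ is optimal by Theorem 1.

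The same number of trajectories suffices in principle for the other three classes. Two systems of a class that agree on $X_k$ have flows within $Ke^{-ck}$ on the recorded interval. Under Assumption 3, both flows are below $\Delta/4$ after a time $O(\log(1/\Delta))$. A model with error $\Delta/2$ for any system of the class that matches the data therefore has error at most $\Delta$ for the true system, once $k$ is a large multiple of $\log(1/\Delta)$.

## VII. Examples

**A switched system.** Take (7) with $d=1$, and write its solutions as $u(t)x(0)$. The estimator of [1] is $\hat A=(\Gamma(T)-\Gamma(0))I_\Gamma^\dagger$, where the columns of $\Gamma$ are lifted trajectories and $I_\Gamma=\int_0^T\Gamma\,dt$. Here $\Gamma(t)=\operatorname{diag}(u(t)^j)\Gamma(0)$. Whenever $I_\Gamma$ has full row rank,

$$\hat A=\operatorname{diag}\left(\frac{u(T)^j-1}{\int_0^Tu(t)^j\,dt}\right)_{j=1}^N.$$

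The predicted state is one fixed exponential, for every $N$ and every such data set. Its error is a positive constant, whereas the best matrix has error of order $N^{-3/2}$ by Theorem 2. The same calculation applies to the analytic systems obtained from (7) in Remark 1.

**Planar limit cycles.** The definition of $e_n$ makes sense for any compact set $X$ of initial conditions.

**Corollary 1.** *Let an autonomous real analytic planar system have a hyperbolic attracting limit cycle. Let $X$ be a compact subset of its basin, and let $\tau=\infty$. Then $e_n\le K\exp(-cn^{2/3})$, with constants that depend on the system and on $X$. For some such system and set, $e_n\ge\exp(-Kn^{2/3})$ for all $n\ge1$.*

*Proof.* Scale the period to $1$. Near the cycle there are analytic coordinates $(\vartheta,\xi)$, with $\vartheta$ taken modulo $1$, in which $\dot\vartheta=1$ and $\dot\xi=-\kappa\xi$ for some $\kappa>0$ [15]. After a fixed time, every solution from $X$ thus has the form $\sum_{j\ge0}P_j(t)e^{-j\kappa t}$, where $P_j$ is $1$-periodic and bounded by $K^{j+1}$ in a fixed strip. The solutions remain in a compact set, so they are holomorphic and bounded on $\Sigma$ for small $\rho$.

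The remainder after $D$ terms is then at most $e^{KD}e^{-\kappa D\operatorname{Re}t}$ on $\Sigma$. Apply Lemma 4 to it with $L=D^2$, and keep $KD^2$ harmonics of each of the first $D$ terms. The error is at most $e^{KD-D^2}$, and the dimension is at most $KD^3$.

For the lower bound, take the periodic system of Theorem 4 with $d=1$. View $\dot\vartheta=1$, $\dot x=f(\vartheta,x)$ as a system on an annulus through the map $(2R+x)(\cos2\pi\vartheta,\sin2\pi\vartheta)$, and let $X$ be the set $|x|\le r$. A model of dimension $n$ with error $\Delta$ gives the exponential sum $\hat x_1\cos2\pi t+\hat x_2\sin2\pi t-2R$. It has order at most $4n+1$ and is within $2\Delta$ of the trajectory constructed in Theorem 4. ∎

The upper bound applies to the usual Van der Pol oscillator. The lower bound is not claimed for that particular system.

## VIII. Discussion

The authors of [1] suggest that bounding only the first $d$ lifted coordinates would be less conservative than bounding the full lifted state. For time-varying systems the difference is decisive. Suppose that $\|e^{t\hat A}l(x)-l(\phi(t,x))\|\le\epsilon$ on $I\times X$, that $\|e^{t\hat A}\|\le\overline B$ on $I$, and that $X$ is forward invariant. The identity $e^{\tau\hat A}=e^{\tau\hat A/2}e^{\tau\hat A/2}$ gives

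$$\|\phi(\tau,x)-\phi(\tau/2,\phi(\tau/2,x))\|\le(2+\overline B)\epsilon.$$

For (7), the left side equals $r(e^{-a\tau}-e^{-3a\tau/2})$ when $\|x\|=r$. The full-state error therefore cannot tend to zero while $\overline B$ stays bounded. The matrices in (4) avoid this obstruction because their higher coordinates need not follow the monomials after $t=0$.

The periodic exponent is a nonlinear effect. For a fixed stable linear system with analytic periodic coefficients, truncating the Fourier series in the Floquet representation gives dimension $O(L)$, with $L=\log(1/\Delta)$. For a nonlinear system, the Floquet modes of degree at most $D$ cost $D^dL$ states, and the remaining transient costs $L^2/D$. Theorem 4 shows that no lifting improves on the balance of these two costs.

The constants in the theorems depend on $d$ and have not been optimized. The matrix $S$ in (4) may be poorly conditioned, and Algorithm 1 assumes exact trajectories from chosen initial conditions. The hard system in Theorem 1 depends on $n$, while those in Theorems 2 and 4 do not.

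## IX. Conclusion and Future Work

Under Assumption 1, a constant matrix on the monomial lifting can meet any prescribed error on any finite horizon. The best a priori guarantee is of order $N^{-d}$, and it improves to $N^{-3d/2}$ under bounded variation. Under uniform exponential stability and analyticity in a strip, geometric convergence for all time can be guaranteed exactly when $d\ge2$.

Open questions include the sharp constants in the exponents of Theorems 3 and 4, the exponent for quasi-periodic coefficients, and whether the Van der Pol oscillator itself needs dimension of order $\log^{3/2}(1/\Delta)$.
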